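# Joint Shrinkage for Gaussian Mixture Models with Known Labels: When Matrix Polynomials Are Optimal and When They Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The samples in a multiple response regression often come from several labelled groups whose error covariance matrices are related. We ask how much joint estimation can gain when the relation is unknown and is not tied to the coordinates. We assume Gaussian errors, a fixed number of groups, eigenvalues in a known interval $[1,K]$, and residual degrees of freedom proportional to the number $m$ of responses. We propose an estimator based on noncommutative polynomials in the residual covariance matrices, and give a formula for the limiting quadratic risk of the best polynomial.

If the total degrees of freedom are at most $cm/K^4$, where $c$ is an absolute constant, the estimator is asymptotically as good as every rotation-equivariant estimator, however the groups are related. It is then asymptotically minimax, with the exact constant, on every rotation-invariant class. For all sample size ratios, it attains the asymptotic Bayes risk of every convex spectral fusion prior.

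Optimality can fail with larger samples. For one large and one small group sharing hidden modules, no polynomial of fixed degree estimates the small group appreciably better than a multiple of the identity, while another estimator is nearly exact. With $G$ groups of size $m$, such polynomials can lose a factor of order $\sqrt G/\log G$.

**Keywords:** Covariance estimation; Free probability; Joint estimation; Minimax risk; Multiple response; Nonlinear shrinkage

## 1 Introduction

The error covariance matrix of a multiple response regression describes how the responses are related once the predictors are accounted for. When the samples belong to known groups, each group has its own matrix, and one hopes to estimate them better together than apart. Guo et al. [1] pursued this idea with a hierarchical penalty on inverse covariance matrices. Lee et al. [2] extended it to regression, analyzed it in fixed dimension, and asked what happens when the dimension grows. In their simulations pooling was best for identical groups, and joint penalization was best when the groups had unique parts. The best method thus depended on a relation that the analyst does not know.

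For a single group there is a theory that needs no structural assumption. Stein [3] proposed keeping the sample eigenvectors and modifying the eigenvalues. Ledoit and Péché [4] found the optimal modification when the dimension is proportional to the sample size, and Ledoit and Wolf [5] estimated it. Under regularity conditions, this nonlinear shrinkage is asymptotically best among rotation-equivariant estimators [6]. It can be implemented by sample splitting [7, 8]. Polynomial approximations to an optimal rule were studied for one noisy matrix by Semerjian [9]. Recent developments include higher-order shrinkage [10] and variance component matrices [11].

For several groups, the usual practice is to specify the relation or the form of the estimator. Flury [12] assumed common principal components or subspaces. Friedman [13] and Raninen et al. [14] combined sample covariance matrices linearly. Loh [15] shrank the relative eigenvalues of two samples, and Price et al. [16] penalized differences of inverse covariance matrices. These works do not determine the largest possible gain from the other groups, or whether one estimator can attain it without being told what they share.

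In this paper, we study the natural analogue of nonlinear shrinkage, a noncommutative function of all the sample covariance matrices. The best such function can be learned from one held-out observation. We prove that it is optimal among all equivariant estimators when the total sample size is a sufficiently small multiple of the dimension. It is also Bayes optimal for convex fusion priors at every sample size ratio. We then show that the single-group theory does not extend in full: already for two groups, the best such function can miss almost all of the available gain.

Several ideas in the proofs have earlier sources. Diffusions were used to analyze convex matrix models by Guionnet and Shlyakhtenko [17]. Jekel [18] proved that conditional expectations in smooth convex models are asymptotically noncommutative functions, and our Theorem 3 adapts this principle. Collins et al. [19] treated orthogonal integrals with small potentials. The potential in our Theorem 2 is neither small nor convex on its manifold, and we handle it by an exact penalty. Our lower bound is a free analogue of the cumulant bound of Schramm and Wein [20]. The observation that commutation relations sharply reduce the number of matrix models is due to Voiculescu [21].

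Section 2 introduces the estimator, Section 3 states its optimality properties, and Section 4 gives the algorithm. Section 5 presents the examples in which polynomials fail. Section 6 concludes, and all proofs are in the Appendix.

## 2 Methodology

Consider $G$ independent groups with $Y^{(g)}=X^{(g)}B^{(g)}+E^{(g)}$, where the rows of $E^{(g)}$ are independent $N_m(0,\Sigma_g)$ vectors. The designs are fixed and the coefficients are unrestricted. Let $n_g\ge2$ be the number of observations in group $g$ minus the rank of $X^{(g)}$. After an orthogonal transformation, the least squares residuals are $n_g$ independent vectors $y_{gi}\sim N(0,\Sigma_g)$. Put
$$S_g=\frac1{n_g}\sum_{i=1}^{n_g}y_{gi}y_{gi}^T,\qquad N=\sum_g n_g .$$
We consider estimators based on the residuals. This does not change minimax risks, since the fitted values carry no information on $\Sigma_g$ in the limit of a diffuse prior on $B^{(g)}$.

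Throughout, $G$ and $K>1$ are fixed, $m\to\infty$, and
$$n_g/m\to\alpha_g\in(0,\infty),\qquad \Sigma=(\Sigma_1,\dots,\Sigma_G)\in\Theta_K:=\{I\preceq\Sigma_g\preceq KI\text{ for all }g\}. \tag{1}$$
Write $\alpha=\sum_g\alpha_g$ and $\|A\|_m^2=\|A\|_F^2/m$. An estimate $A$ of $\Sigma_h$ is judged by the quadratic loss, or by the entropy loss used in [2], divided by $m$:
$$\mathrm{QL}(A)=\|A-\Sigma_h\|_m^2,\qquad \mathrm{EL}(A)=\frac1m\left\{\operatorname{tr}(\Sigma_hA^{-1})-\log\det(\Sigma_hA^{-1})-m\right\}.$$
The risk is denoted by $R(A,\Sigma)$.

Let $\operatorname{sym}A=(A+A^T)/2$, and let $[A]$ be $\operatorname{sym}A$ with its eigenvalues truncated to $[1,K]$. Truncation increases neither loss, as one sees in the eigenbasis of $\operatorname{sym}A$. For truncated estimates the two losses agree up to factors depending only on $K$.

An estimator is *equivariant* if replacing every $y_{gi}$ by $Oy_{gi}$, with $O$ orthogonal, changes it from $A$ to $OAO^T$. The *orbit* of $\Sigma$ is the set of tuples $(O\Sigma_gO^T)_{g\le G}$. A class is *invariant* if it is a union of orbits. Equality, proportionality, common principal components, shared invariant subspaces and low-rank differences all define invariant classes.

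### 2.1 Matrix rules

A *matrix rule* is a fixed finite sequence of the following operations:

- sums, products and transposes;
- multiplication by a uniformly bounded scalar, which may depend on the data in any way;
- application of a fixed continuous function to the eigenvalues of a symmetric matrix.

Unless stated otherwise, its inputs are $I,S_1,\dots,S_G$. Examples are linear pooling, separate or pooled shrinkage with a fixed continuous function, and any fixed number of projected gradient steps for a likelihood with smooth spectral penalties.

### 2.2 Joint polynomial shrinkage estimator

For a word $w=g_1\cdots g_\ell$ in the group labels, write $S_w=S_{g_1}\cdots S_{g_\ell}$, and use the same notation for other products. The empty product is the identity. Hold out one observation per group by setting $S_g^-=S_g-y_{g1}y_{g1}^T/n_g$.

Let $\mathcal W_k$ be the span of the matrices $S_w^-$ with $|w|\le k$, and let $\Pi_k$ be the Frobenius projection onto it. The joint polynomial shrinkage (JPS) estimator is
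$$\hat\Sigma_h=\left[\Pi_k\left(y_{h1}y_{h1}^T\right)\right]. \tag{2}$$
Its inverse estimates the conditional inverse covariance matrix. For the asymptotic results we require
$$k\to\infty,\qquad (G+1)^k/m\to0. \tag{3}$$

### 2.3 The risk functional

A sequence of tuples has a *limit law* if $m^{-1}\operatorname{tr}\Sigma_w$ converges for every word $w$. Every sequence has a subsequence with this property. The limits can be written as $\tau(\sigma_w)$, where $\tau$ is a faithful trace on a von Neumann algebra $\mathcal A$ and $1\le\sigma_g\le K$. Let $\|a\|_2^2=\tau(a^*a)$. We use the same symbol for the norm on Hilbert tensor powers of $L^2(\mathcal A,\tau)$.

Put $r_g=\sigma_g^{1/2}$. For $v=g_1\cdots g_\ell$ and a noncommutative monomial $x_w$, define
$$D_vx_w=\sum_{w=u_0g_1u_1\cdots g_\ell u_\ell}\sigma_{u_0}r_{g_1}\otimes r_{g_1}\sigma_{u_1}r_{g_2}\otimes\cdots\otimes r_{g_\ell}\sigma_{u_\ell}.$$
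The sum runs over all occurrences of $v$ as a subsequence of $w$. Extend $D_v$ linearly to real polynomials, and set $D_\emptyset f=f(\sigma)$. With $\alpha_v=\alpha_{g_1}\cdots\alpha_{g_\ell}$, define
$$\rho_{h,k}=\min_{\deg f\le k}\Big\{\|f(\sigma)-\sigma_h\|_2^2+\sum_{v\ne\emptyset}\alpha_v^{-1}\|D_vf\|_2^2\Big\},\qquad \rho_h=\lim_{k\to\infty}\rho_{h,k}. \tag{4}$$
The two terms are a squared bias and a variance. For $G=1$ and $f(x)=a+bx$, their sum is $\|a+(b-1)\sigma\|_2^2+b^2\tau(\sigma)^2/\alpha$, the familiar risk of linear shrinkage.

## 3 Asymptotic Properties

We assume (1) and fix a target group $h$. The first theorem identifies what matrix rules can achieve.

**Theorem 1**—The following statements hold for the quadratic loss.

1. (Oracle inequality) For every $m$ and $k$,
$$R(\hat\Sigma_h,\Sigma)\le E\min_{A\in\mathcal W_k}\|A-\Sigma_h\|_m^2+2K^2(G+1)^k/m. \tag{5}$$
2. (Limiting risk) If the tuples have a limit law and $k$ is fixed, the first term on the right of (5) converges to $\rho_{h,k}$.
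3. (Best matrix rule) If the tuples have a limit law and (3) holds, then for every matrix rule $A$,
$$\limsup R(\hat\Sigma_h,\Sigma)\le\rho_h\le\liminf R(A,\Sigma).$$

In particular, JPS is asymptotically no worse than the separate and pooled rules of Section 2.1. For one group, an equivariant estimator based on $S_1$ is necessarily a function of that matrix. For several groups, equivariance does not restrict an estimator to matrix rules. The next theorem shows that other estimators nevertheless gain nothing when the total sample size is small enough.

**Theorem 2**—There is an absolute constant $c>0$ with the following property. Suppose that $\alpha\le c/K^4$ and that (3) holds. Use either loss.

1. (Best equivariant estimator)
$$\sup_{\Sigma\in\Theta_K}\Big\{R(\hat\Sigma_h,\Sigma)-\inf_{A\text{ equivariant}}R(A,\Sigma)\Big\}\to0 .$$
2. (Minimaxity) For every sequence of nonempty invariant classes $\Theta\subset\Theta_K$,
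$$\sup_{\Sigma\in\Theta}R(\hat\Sigma_h,\Sigma)-\inf_A\sup_{\Sigma\in\Theta}R(A,\Sigma)\to0,$$
where the infimum is over all estimators.
3. (Exact risk) If the tuples have a limit law, the quadratic risk of $\hat\Sigma_h$ and the minimax quadratic risk on the orbit of $\Sigma$ both converge to $\rho_h$.

The competitor in part 1 may know all $G$ covariance matrices exactly, up to one common rotation. The constant $c$ does not depend on the number of groups.

For larger samples we consider priors corresponding to penalized joint estimation. Let $C_g=\Sigma_g^{-1}$. A *convex spectral fusion prior* has Lebesgue density proportional to
$$\exp\Big\{-m\sum_{j=1}^J\operatorname{tr}f_j\Big(\sum_g a_{jg}C_g\Big)\Big\}\quad\text{on}\quad\{K^{-1}I\preceq C_g\preceq I\text{ for all }g\}. \tag{6}$$
Here $J$, the real numbers $a_{jg}$ and the convex functions $f_j:\mathbb R\to\mathbb R$ are fixed. This covers squared Frobenius and nuclear norm penalties on the differences $C_g-C_{g'}$, with arbitrary nonnegative weights.

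**Theorem 3**—Let $\alpha_1,\dots,\alpha_G$ be any positive numbers. Suppose that $\Sigma$ is drawn from a prior (6) and that (3) holds.

1. (Posterior mean) $E\|\hat\Sigma_h-E(\Sigma_h\mid\text{data})\|_m^2\to0$.
2. (Bayes optimality) For either loss, the average risk of $\hat\Sigma_h$ exceeds the Bayes risk by $o(1)$.

The estimator uses neither the functions $f_j$ nor the weights $a_{jg}$. It adapts to which groups are close and to the sense in which they are close.

## 4 Computational Algorithm

The estimator is a least squares fit followed by one eigendecomposition.

**Algorithm for the JPS Method**

**Step 1** (Residuals). Compute $y_{g1}$ and $S_g^-$ for every group.

**Step 2** (Words). Set $k=\lfloor\log m/\{2\log(G+1)\}\rfloor$ and form all products $S_w^-$ with $|w|\le k$.

**Step 3** (Projection). Find a Frobenius orthonormal basis $A_1,\dots,A_d$ of their span, and compute $\sum_j(y_{h1}^TA_jy_{h1})A_j$.

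**Step 4** (Truncation). Truncate the eigenvalues to $[1,K]$, and invert if $C_h$ is required.

Here $d\le\sqrt m$, so Steps 2–4 take $O(m^{7/2})$ arithmetic operations. The remainder in (5) is at most $2K^2/\sqrt m$.

## 5 Examples Where Matrix Rules Fail

In this section the groups share *modules*, that is, orthogonal subspaces of the response space that are invariant under every $\Sigma_g$. The subspaces are unknown. We take $K=2$ and the quadratic loss. By Section 2, the same separations hold for the entropy loss with other constants. The constants $c$ and $C$ are absolute.

**Theorem 4**—Suppose that $G\ge C$, $\alpha\ge2$ and $n_1=\cdots=n_G$. There is a limit law, attained by a sequence in $\Theta_2$, with the following properties.

1. (Matrix rules) $G^{-1}\sum_h\rho_h\ge c\min\{1,\sqrt G/\alpha\}$.
2. (A better estimator) There are estimators $\check\Sigma_h$ such that, along every sequence in $\Theta_2$ with this law,
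$$\limsup\frac1G\sum_hR(\check\Sigma_h,\Sigma)\le\frac{C\log\alpha}{\alpha}.$$

When $n_g=m$, the two bounds have orders $G^{-1/2}$ and $G^{-1}\log G$. When $\alpha$ is a large constant and $G\ge\alpha^2$, matrix rules have risk bounded away from zero although the attainable risk is small. The next theorem shows that two groups suffice for this phenomenon. Write $\operatorname{var}(\sigma)=\tau(\sigma^2)-\tau(\sigma)^2$, which is the limiting risk of the best multiple of the identity.

**Theorem 5**—Let $G=2$ and let $q\ge C$ be an integer. Suppose that $\alpha_2=q^{-3/4}$ and $\alpha_1\ge q^3$. There is a limit law, attained by a sequence in $\Theta_2$, for which the first two statements below hold. The third concerns the same sample sizes.

1. (Matrix rules) $\operatorname{var}(\sigma_2)\ge1/16$ and $\rho_2\ge\operatorname{var}(\sigma_2)-Cq^{-1/2}$.
2. (A better estimator) There are estimators whose risks in both groups are at most $Cq^{-1/4}\log q+o(1)$, along every sequence in $\Theta_2$ with this law.
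3. (No universal estimator) For every estimator of $\Sigma_2$ there is a sequence of invariant classes in $\Theta_2$ on which its maximum risk is at least $1/10-o(1)$, while the minimax risk is at most $Cq^{-1/4}\log q+o(1)$.

Part 3 shows that some upper bound on $\alpha$ is necessary in Theorem 2, whatever estimator is used. In both theorems the better estimator works for every sequence with the given law. The structure that it exploits is therefore forced by the limiting moments, yet matrix rules cannot use it.

## 6 Discussion

Formula (4) measures what the other groups contribute to a matrix rule, and JPS attains this value without being told how the groups are related. In the range of Theorem 2, no equivariant estimator does better. In the setting of Theorem 3, JPS is Bayes optimal. In general, however, the value of joint estimation can be much larger than (4) indicates.

The results have several limits. The constant in Theorem 2 is small, so that theorem gives an exact answer in a range where the attainable gains are modest. Theorem 3 has no such restriction but concerns average risk. The lower bounds on $\rho_h$ apply to fixed degree as $m\to\infty$, and do not exclude all polynomial-time methods. The better estimators in Section 5 use exhaustive search, and we do not know whether this is necessary.

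Entrywise penalties such as those in [1, 2] are not equivariant, and can outperform JPS when the matrices are sparse in the given coordinates. Combining the two kinds of common structure remains open, as does the optimality of JPS for common principal components at all sample sizes.

## References

1. Guo J, Levina E, Michailidis G, Zhu J. Joint estimation of multiple graphical models. Biometrika. 2011; 98:1–15.
2. Lee W, Du Y, Sun W, Hayes DN, Liu Y. Multiple response regression for Gaussian mixture models with known labels. Statistical Analysis and Data Mining. 2012; 5(6).
3. Stein C. Lectures on the theory of estimation of many parameters. Journal of Soviet Mathematics. 1986; 34:1373–1403.
4. Ledoit O, Péché S. Eigenvectors of some large sample covariance matrix ensembles. Probability Theory and Related Fields. 2011; 151:233–264.
5. Ledoit O, Wolf M. Nonlinear shrinkage estimation of large-dimensional covariance matrices. Annals of Statistics. 2012; 40:1024–1060.
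6. Ding X, Li Y, Yang F. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.
7. Abadir KM, Distaso W, Žikeš F. Design-free estimation of variance matrices. Journal of Econometrics. 2014; 181:165–180.
8. Lam C. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. Annals of Statistics. 2016; 44:928–953.
9. Semerjian G. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. Journal of Statistical Physics. 2024; 191.
10. Bodnar T, Derumigny A, Parolya N. Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.
11. Xie R, Johnstone IM. Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
12. Flury B. Two generalizations of the common principal component model. Biometrika. 1987; 74:59–69.
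13. Friedman JH. Regularized discriminant analysis. Journal of the American Statistical Association. 1989; 84:165–175.
14. Raninen E, Tyler DE, Ollila E. Linear pooling of sample covariance matrices. IEEE Transactions on Signal Processing. 2022; 70:659–672.
15. Loh WL. Estimating covariance matrices. Annals of Statistics. 1991; 19:283–296.
16. Price BS, Geyer CJ, Rothman AJ. Ridge fusion in statistical learning. Journal of Computational and Graphical Statistics. 2015; 24:439–454.
17. Guionnet A, Shlyakhtenko D. Free diffusions and matrix models with strictly convex interaction. Geometric and Functional Analysis. 2009; 18:1875–1916.
18. Jekel D. Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. International Mathematics Research Notices. 2022.
19. Collins B, Guionnet A, Maurel-Segala E. Asymptotics of unitary and orthogonal matrix integrals. Advances in Mathematics. 2009; 222:172–215.
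20. Schramm T, Wein AS. Computational barriers to estimation from low-degree polynomials. Annals of Statistics. 2022; 50:1833–1858.
21. Voiculescu D. The analogues of entropy and of Fisher's information measure in free probability theory III. Geometric and Functional Analysis. 1996; 6:172–199.
22. Collins B, Śniady P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Communications in Mathematical Physics. 2006; 264:773–795.
23. Mingo JA, Speicher R. Free Probability and Random Matrices. Springer; 2017.
24. Nica A, Speicher R. Lectures on the Combinatorics of Free Probability. Cambridge University Press; 2006.
25. Hsu EP. Stochastic Analysis on Manifolds. American Mathematical Society; 2002.
26. Otto F, Villani C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. Journal of Functional Analysis. 2000; 173:361–400.
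27. Dalalyan AS, Karagulyan A. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. Stochastic Processes and their Applications. 2019; 129:5278–5311.
28. Nica A, Shlyakhtenko D, Speicher R. Operator-valued distributions I: Characterizations of freeness. International Mathematics Research Notices. 2002:1509–1538.

## A Proof

We use two standard facts. The operator norms of the $S_g$ have bounded moments of every order, and are bounded by a constant with probability tending to one. A Lipschitz function of the eigenvalues of a symmetric matrix is Lipschitz in Frobenius norm, with the same constant. The same holds for an odd Lipschitz function of the singular values of a rectangular matrix.

### A.1 Proof of Theorem 1

#### A.1.1 Oracle inequality

The space $\mathcal W_k$ is independent of $y=y_{h1}$ and has dimension at most $(G+1)^k$. Condition on it and take an orthonormal basis $(A_j)$. Then $\Pi_k(yy^T)$ has mean $\Pi_k\Sigma_h$, and $\operatorname{Var}(y^TA_jy)\le2K^2$. The Pythagorean identity gives (5) before truncation, and truncation does not increase the loss.

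#### A.1.2 Limiting risk

Write $S_g=\Sigma_g^{1/2}W_g\Sigma_g^{1/2}$ with independent white Wishart matrices $W_g$. By asymptotic freeness [22, 23], normalized traces of words in the $\Sigma_g^{1/2}$ and $W_g$ converge in probability to the corresponding moments of $r_g$ and $w_g$. Here $\mathcal A,w_1,\dots,w_G$ are free, and $w_g$ has the Marchenko–Pastur law with mean one and variance $1/\alpha_g$. Replacing $S_g$ by $S_g^-$ does not change the limits.

We use a Fock space realization of these variables. Let
$$\mathcal F=\bigoplus_vL^2(\mathcal A,\tau)^{\otimes(|v|+1)},$$
and let $\Omega$ be the vector $1$ in the summand of the empty word. The algebra $\mathcal A$ acts by left multiplication on the first factor. Let $e_g$ send $x$ in summand $v$ to $1\otimes x$ in summand $gv$. Then
$$e_g^*ae_{g'}=1_{\{g=g'\}}\tau(a),\qquad e_g^*a\Omega=0\qquad(a\in\mathcal A). \tag{7}$$

These relations imply that $\mathcal A$ and the algebras generated by the individual $e_g$ are free in the state defined by $\Omega$. Indeed, consider an alternating product of centered elements of $\mathcal A$ and monomials $e_g^ie_g^{*j}$ with $i+j>0$. It vanishes if some $e^*$ stands to the left of some $e$. Otherwise its expectation is zero by the second relation or its adjoint. We may therefore take
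$$w_g=(1+\alpha_g^{-1/2}e_g)(1+\alpha_g^{-1/2}e_g)^*,$$
which is the usual realization of the Marchenko–Pastur law [24, Lecture 13].

The limit of $S_g$ factors as $s_g=r_gw_gr_g=T_g(1+T_g')$, where
$$T_g=\sigma_g+\alpha_g^{-1/2}r_ge_gr_g,\qquad T_g'=\alpha_g^{-1/2}r_g^{-1}e_g^*r_g .$$
Expand $T_w$ according to its first factor containing an $e$. By (7),
$$T_g'T_w\Omega=\alpha_g^{-1}\sum_{w=ugu'}\tau(\sigma_u\sigma_g)\,T_{u'}\Omega .$$
By induction, $s_w\Omega-T_w\Omega$ is a linear combination of vectors $T_u\Omega$ with $|u|<|w|$. Thus $\{s_w\Omega:|w|\le k\}$ and $\{T_w\Omega:|w|\le k\}$ have the same span.

The component of $f(T)\Omega$ in summand $v$ is $\alpha_v^{-1/2}D_vf$. Hence the squared distance from $\sigma_h\Omega$ to this span is $\rho_{h,k}$.

Among the summands with $|v|\ge|w|$, the vector $T_w\Omega$ has a nonzero component exactly at $v=w$. Both families are therefore linearly independent, and the limiting Gram matrix of the $S_w^-$ is nonsingular. The least squares residual consequently converges in probability to $\rho_{h,k}$. It is bounded by $K^2$, so its mean converges as well.

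#### A.1.3 Best matrix rule

Call a sequence of estimators $A$ with bounded operator norms *approximable* if the following holds. For every $\epsilon>0$ there are polynomials $P_m$, with uniformly bounded degrees and uniformly bounded data-dependent coefficients, such that
$$\limsup E\|A-P_m(S)\|_m^2\le\epsilon .$$
The difference $P_m(S)-P_m(S^-)$ has bounded rank, and its operator norm has bounded moments. Its mean squared $\|\cdot\|_m$ norm is thus $O(1/m)$. For every $k$ at least as large as the degrees,
$$\Big(E\min_{A'\in\mathcal W_k}\|A'-\Sigma_h\|_m^2\Big)^{1/2}\le\big(E\|A-\Sigma_h\|_m^2\big)^{1/2}+\sqrt\epsilon+o(1). \tag{8}$$

When the inputs of a matrix rule are bounded, so are all intermediate results. Weierstrass approximation at each step shows that a truncated matrix rule is approximable. Part 2 and (8) give $\rho_h\le\liminf R(A,\Sigma)$. The other inequality follows from (5), because $\mathcal W_k$ increases with $k$. ∎

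### A.2 Proof of Theorem 2

#### A.2.1 Two lemmas

**Lemma 1**—Suppose that $\Sigma$ is drawn from a sequence of priors on $\Theta_K$, and that the posterior mean $\bar\Sigma_h$ is approximable. Under (3), $E\|\hat\Sigma_h-\bar\Sigma_h\|_m^2\to0$, and the excess Bayes risk of $\hat\Sigma_h$ tends to zero for both losses.

*Proof.* Inequalities (5) and (8) also hold after averaging over the prior. Hence
$$E\|\hat\Sigma_h-\bar\Sigma_h\|_m^2=E\|\hat\Sigma_h-\Sigma_h\|_m^2-E\|\bar\Sigma_h-\Sigma_h\|_m^2\le o(1).$$
The posterior mean is the Bayes rule for both losses. The excess entropy risk is the expected entropy loss of $\hat\Sigma_h$ with $\bar\Sigma_h$ as the target, which is at most a constant times the left side. ∎

**Lemma 2**—Consider a matrix rule with deterministic scalars and uniformly bounded output. Suppose that its inputs are bounded deterministic symmetric matrices, and independent matrices with $N(0,1/m)$ entries and dimensions at most $m$. For every $\epsilon>0$, its expectation is within $\epsilon+o(1)$, in operator norm, of a polynomial in the deterministic inputs. The degree and coefficients are bounded uniformly in $m$ and in these inputs. If the Gaussian inputs are $m\times N$ with $N<m$ and the output is $N\times N$, only the $N\times N$ inputs appear as matrix factors.

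*Proof.* The Gaussian inputs have norm at most 3 outside an event of exponentially small probability. On bounded inputs, approximate the rule by a polynomial. The exceptional event contributes $o(1)$ by the Cauchy–Schwarz inequality.

Now apply Wick's formula to each monomial. Contracting a pair of Gaussian factors gives a factor $1/m$ and creates at most one new trace. Each resulting term is thus a product of deterministic inputs times a bounded scalar. In the rectangular case, contraction joins only indices of the same size, so the $m\times m$ inputs occur only inside traces. ∎

#### A.2.2 The posterior on an orbit

Fix any sequence $\Lambda\in\Theta_K$, and let $\Sigma_g=O\Lambda_gO^T$ with $O$ Haar distributed. We show that $\bar\Sigma_h$ is approximable.

Arrange the observations as the columns of an $m\times N$ matrix $Y=OV$. The matrix $V$ is independent of $O$, and its columns in group $g$ are $N(0,\Lambda_g)$. Let $P_g$ be the $N\times N$ coordinate projection onto group $g$. Put
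$$\Gamma=V^TV/m=Y^TY/m,\qquad U=V(m\Gamma)^{-1/2},\qquad Q=OU=Y(m\Gamma)^{-1/2}.$$
The frame $Q$ is uniform and independent of $V$. Given $V$ and $Q$, the matrix $O$ is uniform subject to $OU=Q$. Averaging over this remaining rotation gives
$$\bar\Sigma_h=bI+Q(M-bI)Q^T,\qquad M=E(U^T\Lambda_hU\mid\Gamma), \tag{9}$$
where $b=(\operatorname{tr}\Lambda_h-\operatorname{tr}M)/(m-N)\in[1,K]$.

Given $\Gamma$, the density of $U$ on the manifold $\{U^TU=I\}$ is proportional to $\exp(-\frac m2\langle U,\mathcal CU\rangle)$, where
$$\mathcal CU=\sum_g\Lambda_g^{-1}U\,\Gamma^{1/2}P_g\Gamma^{1/2}.$$

Let $V'=\sum_g\Lambda_g^{-1}VP_g$, so that $EV^TV'=mI$. For unit vectors $x,x'$, the variables $x^TV^TVx'$ and $x^TV^TV'x'$ are quadratic forms in a standard Gaussian vector. Their matrices have rank at most $m$, and norms at most $K$ and $\sqrt K$ respectively. The Hanson–Wright inequality and a $1/4$-net give, with probability tending to one,
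$$\|\Gamma-E\Gamma\|_{op}\le CK\sqrt\alpha,\qquad \|V^TV'/m-I\|_{op}\le C\sqrt{K\alpha}. \tag{10}$$

The matrix $E\Gamma$ is diagonal with entries in $[1,K]$. If $c$ is small, the event $\mathcal E=\{I/2\preceq\Gamma\preceq2KI\}$ therefore has probability tending to one. On $\mathcal E$, the spectrum of $\mathcal C$ lies in $[1/(2K),2K]$.

Set $\theta=1/(8K)$ and
$$\Xi(U)=\operatorname{sym}(U^T\mathcal CU)-\Big(1-\frac{N+1}{2m}\Big)I .$$
We have $U^T\mathcal CU=\Gamma^{-1/2}(V^TV'/m)\Gamma^{1/2}$, so (10) gives $\|\Xi(U)\|_{op}\le CK\sqrt\alpha$. Choose $c$ so small that, for large $m$,
$$P\{\|\Xi(U)\|_{op}>\theta\}=o(1),\qquad 8N/m\le\theta. \tag{11}$$

#### A.2.3 Coupling with a penalized diffusion

Work on $\mathcal E$, conditionally on $\Gamma$. The tangent projection at $U$ is $\mathcal T_UX=X-U\operatorname{sym}(U^TX)$. The mean curvature vector of the manifold is $-\{m-(N+1)/2\}U$. By the projection construction of Brownian motion [25, Chapter 3], the Langevin diffusion for the conditional law of $U$ has Itô form
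$$dU_t=\{-\mathcal CU_t+U_t\Xi(U_t)\}\,dt+\sqrt{2/m}\;\mathcal T_{U_t}\,dB_t .$$
Start it at $U_0=U$. Then $(U_t,\Gamma)$ has the same law at every time.

We compare it with a process that is not constrained to the manifold. For $\eta>0$, let
$$\phi(x)=-\theta\max\{-1,\min(1,x/\eta)\}.$$
Let $Z^\flat$ denote $Z$ with its singular values capped at one. Using the same Brownian motion, define
$$dZ_t=\{-\mathcal CZ_t+Z_t\,\phi(Z_t^TZ_t-I)\}\,dt+\sqrt{2/m}\;\mathcal T_{Z_t^\flat}\,dB_t,\qquad Z_0=0. \tag{12}$$

Write $\Delta=U_t-Z_t$ and $F=Z_t^TZ_t-I$. Since $U_t^TU_t=I$, every symmetric $\Xi$ satisfies
$$2\langle\Delta,U_t\Xi-Z_t\phi(F)\rangle=\langle\Delta^T\Delta,\Xi+\phi(F)\rangle+\langle F,\phi(F)-\Xi\rangle. \tag{13}$$
If $\|\Xi\|_{op}\le\theta$, the first term is at most $2\theta\|\Delta\|_F^2$. The second is at most $\theta\eta N$, because $x\phi(x)+\theta|x|\le\theta\eta$ for every eigenvalue $x$ of $F$. This bound requires no control of $Z_t$.

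Apply (13) with $\Xi=\Xi(U_t)1\{\|\Xi(U_t)\|_{op}\le\theta\}$. The remainder $\Xi'=\Xi(U_t)-\Xi$ contributes at most
$$2\langle\Delta,U_t\Xi'\rangle\le\theta\|\Delta\|_F^2+\|\Xi'\|_F^2/\theta .$$
Since $\|\Xi'\|_{op}\le2K+1$, stationarity and (11) give $E(\|\Xi'\|_F^21_{\mathcal E})=o(m)$, uniformly in $t$.

For the Itô correction, put $D=U_t-Z_t^\flat$, so that $\|D\|_F\le\|\Delta\|_F$. Then
$$(\mathcal T_{Z_t^\flat}-\mathcal T_{U_t})X=\tfrac12\big(DU_t^TX+DX^TU_t+Z_t^\flat D^TX+Z_t^\flat X^TD\big).$$
Each of the four maps has Hilbert–Schmidt norm at most $\sqrt N\|D\|_F$. The correction is therefore at most $(8N/m)\|\Delta\|_F^2\le\theta\|\Delta\|_F^2$.

Finally, $-2\langle\Delta,\mathcal C\Delta\rangle\le-8\theta\|\Delta\|_F^2$. Adding these bounds, $\chi(t)=E(\|\Delta\|_F^21_{\mathcal E})$ satisfies
$$\chi'(t)\le-4\theta\chi(t)+\theta\eta N+o(m).$$
Hence
$$\chi(T)\le Ne^{-4\theta T}+\eta N/4+o(m). \tag{14}$$

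#### A.2.4 Approximation by polynomials

The drift of (12) vanishes at zero and is Lipschitz with a constant depending only on $K$ and $\eta$. The diffusion coefficient is Lipschitz in Hilbert–Schmidt norm by the calculation above, and its squared norm is at most $2N$. The usual Gronwall argument shows that the Euler scheme $\tilde Z_T$ with step $\beta$ satisfies
$$E\|\tilde Z_T-Z_T\|_F^2\le C(T,\eta,K)\,\beta N.$$

Choose $T$ large, then $\eta$ and $\beta$ small, all independently of $m$. By (14) and Jensen's inequality, $M$ is arbitrarily close on $\mathcal E$, in mean squared $\|\cdot\|_m$ norm, to
$$E\{(\tilde Z_T^\flat)^T\Lambda_h\tilde Z_T^\flat\mid\Gamma\}.$$
The matrix inside this expectation is a bounded matrix rule in the $\Lambda_g^{\pm1}$, $\Gamma^{1/2}$, $P_g$ and finitely many Gaussian increments.

Apply Lemma 2, and approximate $\Gamma^{\pm1/2}$ by polynomials on $[1/2,2K]$. It follows that $\Gamma^{-1/2}(M-bI)\Gamma^{-1/2}$ is approximated by polynomials in $\Gamma,P_1,\dots,P_G$ with bounded degrees and coefficients. Since $\sum_gP_g=I$ and
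$$\frac1mYP_{g_1}\Gamma P_{g_2}\cdots\Gamma P_{g_\ell}Y^T=\Big(\prod_i\frac{n_{g_i}}m\Big)S_{g_1}\cdots S_{g_\ell},$$
equation (9) shows that $\bar\Sigma_h$ is approximable.

An equivariant estimator, and in particular $\hat\Sigma_h$, has constant risk on an orbit. Lemma 1 therefore shows that $R(\hat\Sigma_h,\Lambda)$ is within $o(1)$ of the Bayes risk on the orbit of $\Lambda$. The sequence $\Lambda$ was arbitrary, so this holds uniformly on $\Theta_K$.

That Bayes risk is a lower bound for the risk of every equivariant estimator at $\Lambda$. It is also a lower bound for the minimax risk of every class containing the orbit. This proves parts 1 and 2. Part 3 follows from Theorem 1 and from (8) applied to $\bar\Sigma_h$. ∎

### A.3 Proof of Theorem 3

By Lemma 1, it suffices to show that the posterior mean is approximable. Condition on data for which the $S_g$ are bounded by a constant. In this proof, $C_*$ denotes constants that may depend on this bound, the prior, $K$, $G$ and the $\alpha_g$, but not on $m$, $\epsilon$ or $L$.

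#### A.3.1 Removing the constraint

Let $\mathcal I=[1/K,1]$, and let $d(x)$ be the distance from $x$ to $\mathcal I$. The posterior $\pi$ of $\mathbf C=(C_g)$ has density $\mathcal Z^{-1}e^{-mH}$ on tuples with spectra in $\mathcal I$, where
$$H(\mathbf C)=\sum_j\operatorname{tr}f_j\Big(\sum_ga_{jg}C_g\Big)+\sum_g\frac{n_g}{2m}\operatorname{tr}(C_gS_g-\log C_g).$$

Fix $\epsilon\in(0,1/2)$. Replace each $f_j$ by a convex function that differs from it by at most $\epsilon$ on the relevant compact interval, and whose derivative is Lipschitz and bounded by $C_*$. Extend $-\log$ from $\mathcal I$ to a $C^1$ function with second derivative $L$ outside $\mathcal I$. Denote the resulting function on all symmetric tuples by $H_L$.

The function $H_0$ is $C_*$-Lipschitz in nuclear norm, and
$$H_L=H_0+L\sum_g\frac{n_g}{4m}\operatorname{tr}d(C_g)^2 .$$
For $L\ge1$, the function $H_L$ is strongly convex with modulus $\lambda=\min_gn_g/(2m)$. Let $\pi_L$ have density $\mathcal Z_L^{-1}e^{-mH_L}$, and write $E_L$ for its expectation.

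With $\mathbf I=(I,\dots,I)$, convexity and integration by parts give
$$E_LH_L(\mathbf C)-H_L(\mathbf I)\le E_L\langle\nabla H_L(\mathbf C),\mathbf C-\mathbf I\rangle\le Gm .$$
The nuclear norm of $C_g-I$ is at most $2m+\operatorname{tr}d(C_g)^2$. For large $L$, we obtain
$$E_L\sum_g\operatorname{tr}d(C_g)^2\le C_*m/L. \tag{15}$$

Choose an increasing $C^1$ diffeomorphism $\psi$ from $\mathbb R$ into the interior of $\mathcal I$ such that
$$|\psi(x)-x|\le\epsilon+d(x),\qquad-\log\psi'(x)\le u(x):=2\epsilon+C_\epsilon d(x)^2 ,$$
where $C_\epsilon$ depends only on $\epsilon$ and $K$. For example, contract a small neighborhood of $\mathcal I$ toward its midpoint by the factor $1-\epsilon$, and continue with exponential tails.

The Jacobian of $C_g\mapsto\psi(C_g)$ is the product, over $i\le j$, of the divided differences of $\psi$ at the $i$th and $j$th eigenvalues. Since $u$ is convex and nonnegative, the logarithm of this Jacobian is at least $-(m+1)\operatorname{tr}u(C_g)$. Also,
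$$H(\psi(\mathbf C))\le H_L(\mathbf C)+C_*\sum_g\{\epsilon m+\operatorname{tr}d(C_g)\}.$$

Change variables in the integral defining $\mathcal Z$, and apply Jensen's inequality under $\pi_L$. By (15), if $L$ is large in terms of $\epsilon$, then $\log(\mathcal Z_L/\mathcal Z)\le C_*\epsilon m^2$. On the support of $\pi$ we have $|H_L-H|\le J\epsilon m$. Therefore $\mathrm{KL}(\pi\|\pi_L)\le C_*\epsilon m^2$.

The transport inequality for strongly log-concave measures [26] now bounds the quadratic Wasserstein distance:
$$W_2^2(\pi,\pi_L)\le\frac2{m\lambda}\mathrm{KL}(\pi\|\pi_L)\le C_*\epsilon m. \tag{16}$$

#### A.3.2 Sampling by a matrix rule

The gradient $\nabla H_L$ is a matrix rule in $\mathbf C$ and $S$, with a Lipschitz constant $L'$ independent of $m$. Start at $\mathbf C^0=\mathbf I$ and iterate
$$\mathbf C^{i+1}=\mathbf C^i-\beta\nabla H_L(\mathbf C^i)+\sqrt{2\beta/m}\,\xi^i,$$
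where the $\xi^i$ are standard Gaussian symmetric tuples. For $\beta\le2/(\lambda+L')$, Theorem 1 of [27] states that the law $\nu_i$ of $\mathbf C^i$ satisfies
$$W_2(\nu_i,\pi_L)\le(1-\lambda\beta)^iW_2(\nu_0,\pi_L)+2(L'/\lambda)\sqrt{\beta Gm}.$$

By (15), $W_2^2(\nu_0,\pi_L)\le C_*m$. Together with (16), this gives $W_2^2(\nu_i,\pi)\le C_*\epsilon m$ for some $\beta$ and $i$ independent of $m$.

Truncating eigenvalues to $\mathcal I$ and then inverting is a bounded, $K^2$-Lipschitz operation. The expectation of its value at $C_h^i$ is therefore within $C_*\sqrt\epsilon$ of $\bar\Sigma_h$ in $\|\cdot\|_m$. By Lemma 2, $\bar\Sigma_h$ is approximable. ∎

### A.4 Proof of Theorem 4

#### A.4.1 Two lemmas

Let $\mathcal B$ be either the scalars or the algebra generated by $\sigma_1$, assumed finite dimensional. Let $\mathcal V$ be the set of all words in the first case, and the set of words without the letter 1 in the second.

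Write $E_{\mathcal B}$ for the trace-preserving conditional expectation and $\kappa^{\mathcal B}$ for the $\mathcal B$-valued free cumulants [23, Chapter 9]. Moments are sums of nested cumulants over noncrossing partitions. A set of $j$ points has at most $4^j$ such partitions, and their Möbius function is bounded by $4^j$. A cumulant of order at least two vanishes if one of its entries lies in $\mathcal B$.

For $v=g_1\cdots g_\ell\in\mathcal V$, define a linear functional on $L^2(\mathcal B)^{\otimes(\ell+1)}$ by
$$\Phi_v(c_0\otimes\cdots\otimes c_\ell)=\tau\{\kappa^{\mathcal B}(\sigma_hc_0,\sigma_{g_1}c_1,\dots,\sigma_{g_\ell}c_\ell)\}.$$

**Lemma 3**—$\displaystyle\rho_h\ge\tau(\sigma_h^2)-\sum_{v\in\mathcal V}\alpha_v\|\Phi_v\|^2$.

*Proof.* Let $\partial_v$ be $D_v$ with the factors $r_g$ omitted. Left and right multiplication by $r_g$ do not decrease norms, because $r_g\ge1$. Thus $b_v=E_{\mathcal B}^{\otimes(|v|+1)}\partial_vf$ satisfies $\|b_v\|_2\le\|D_vf\|_2$.

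Expand $\tau\{\sigma_hf(\sigma)\}$ into cumulants, and group the partitions by the block containing the initial $\sigma_h$. The partitions in each gap sum to the conditional expectation of that gap. Hence
$$\tau\{\sigma_hf(\sigma)\}=\sum_{v\in\mathcal V}\Phi_v(b_v).$$
The objective in (4) is therefore at least
$$\tau(\sigma_h^2)+\sum_{v\in\mathcal V}\big(\alpha_v^{-1}\|b_v\|_2^2-2\|\Phi_v\|\,\|b_v\|_2\big).$$
Minimizing each term proves the claim. ∎

**Lemma 4**—Consider one or more groups with $n$ observations each, and let $\Sigma\in\Theta_2$. Let $\check\Sigma$ minimize $\sum_g\|S_g-\Sigma_g'\|_F^2$ over a finite set $\mathcal N\subset\Theta_2$. Then
$$E\sum_g\|\check\Sigma_g-\Sigma_g\|_F^2\le3\min_{\Sigma'\in\mathcal N}\sum_g\|\Sigma_g'-\Sigma_g\|_F^2+\frac{256\log|\mathcal N|}n .$$

*Proof.* Sum inner products over the groups, and let $\Sigma^\circ$ attain the minimum. By definition,
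$$\|\check\Sigma-\Sigma\|_F^2\le\|\Sigma^\circ-\Sigma\|_F^2+2\langle S-\Sigma,\check\Sigma-\Sigma^\circ\rangle .$$
For standard Gaussian $z$ and symmetric $A$ with $\|A\|_{op}\le1/4$, we have $\log Ee^{z^TAz-\operatorname{tr}A}\le2\|A\|_F^2$. Thus each $\Delta=\Sigma'-\Sigma^\circ$ satisfies
$$E\exp\Big\{\frac n{64}\Big(\langle S-\Sigma,\Delta\rangle-\frac18\|\Delta\|_F^2\Big)\Big\}\le1 .$$
The expected maximum over $\mathcal N$ of the inner expression is at most $64\log|\mathcal N|/n$. Now use $\|\check\Sigma-\Sigma^\circ\|_F^2\le2\|\check\Sigma-\Sigma\|_F^2+2\|\Sigma^\circ-\Sigma\|_F^2$ and rearrange. ∎

#### A.4.2 Matrix rules

Let $J_2,\dots,J_G$ be free, each taking the values $\pm1$ with equal probability. Let $J_1$ commute with them, be classically independent of them, and be uniform on $G$ equally spaced points from $-1$ to $1$. Define
$$\sigma_g=\tfrac32+tJ_g,\qquad t^2=\min\Big\{\frac14,\frac{\sqrt G}{1536\,\alpha}\Big\}.$$
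This law is attained by matrices with $G$ nearly equal diagonal blocks. On each block, take $J_1$ to be a scalar and the other $J_g$ to be independent Haar rotations of a balanced sign matrix.

Apply Lemma 3 with scalar $\mathcal B$. For $|v|=\ell\ge1$, Möbius inversion gives $|\Phi_v|\le(16t)^{\ell+1}$.

A word in the $J_g$ has nonzero trace only if its letters other than 1 cancel under $J_g^2=1$. This means that they have a noncrossing pairing into equal letters. If $\Phi_v\ne0$, every block of some noncrossing partition of $hv$ has this property, and hence so does $hv$.

There are at most $(3\sqrt G)^{\ell+1}$ such words $hv$. Indeed, each position is a 1, an opener or a closer, and only the openers require a choice of letter. Since $\alpha_g=\alpha/G$,
$$\frac1G\sum_h\sum_{v\ne\emptyset}\alpha_v|\Phi_v|^2\le\frac{768t^2}{\sqrt G}\sum_{\ell\ge1}\Big(\frac{768\,\alpha t^2}{\sqrt G}\Big)^\ell\le\frac{768t^2}{\sqrt G}.$$
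The empty word contributes $\tau(\sigma_h)^2$, and $\operatorname{var}(\sigma_h)=t^2$ for $h\ge2$. Therefore $G^{-1}\sum_h\rho_h\ge t^2(1-769/\sqrt G)$, which proves part 1.

#### A.4.3 A better estimator

Fix a partition of the coordinates into $G$ nearly equal blocks. Let $\mathcal K\subset\Theta_2$ consist of all common rotations of tuples that are block diagonal for this partition.

Every sequence with the above law is within $o(1)$ of $\mathcal K$ in $\|\cdot\|_m$. To see this, order the eigenvectors of $\Sigma_1$ and divide them into blocks of the prescribed sizes. Replacing the eigenvalues in each block by the corresponding atom of $\sigma_1$ changes $\Sigma_1$ by $o(1)$. The commutator of the new matrix with $\Sigma_g$ is $o(1)$, since $[\sigma_1,\sigma_g]=0$. As the atoms are distinct, the off-diagonal blocks of $\Sigma_g$ are $o(1)$.

The block diagonal tuples form a space of dimension at most $2m^2$ for large $m$, and the rotation has $m^2$ entries. For $\epsilon\le1$, a volume argument gives a $5\epsilon$-net $\mathcal N\subset\mathcal K$ in operator norm with $\log|\mathcal N|\le3m^2\log(3/\epsilon)$. By Lemma 4, the average risk is at most
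$$C\epsilon^2+C\alpha^{-1}\log(3/\epsilon)+o(1).$$
Taking $\epsilon^2=1/\alpha$ proves part 2. ∎

### A.5 Proof of Theorem 5

#### A.5.1 Matrix rules

Let $\sigma_1$ be uniform on $q$ equally spaced points from 1 to 2, and let $\mathcal B$ be its algebra. Let $J$ be free from $\mathcal B$ and take the values $\pm1$ with equal probability. Let $z$ commute with both, be classically independent of them, and be uniform on $q$ equally spaced points from $-1$ to $1$. Define
$$\sigma_2=\tfrac32+\tfrac14(J+\delta z),\qquad\delta=q^{-1/4}.$$
This law is attained with $q$ diagonal blocks, as in Section A.4.2, and $\operatorname{var}(\sigma_2)\ge1/16$.

Apply Lemma 3 with this $\mathcal B$ and $h=2$. Since $E_{\mathcal B}\sigma_2=3/2$, the empty word contributes $\tau(\sigma_2)^2$. Let $v$ consist of $\ell\ge1$ copies of the letter 2. The constant $3/2$ drops out of $\Phi_v$.

Expand each of the $\ell+1$ entries into $J$ or $\delta z$, and use Möbius inversion to write the cumulant in terms of nested conditional expectations. Inside each expectation, a power of $z$ can be replaced by its trace, which has absolute value at most one. We are left with entries $x_i\in\{J,1\}$, which are free from $\mathcal B$.

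Expand these expectations back into cumulants. For variables free from $\mathcal B$, it is shown in [28] that
$$\kappa^{\mathcal B}(x_1c_1,\dots,x_{i-1}c_{i-1},x_i)=\kappa(x_1,\dots,x_i)\,\tau(c_1)\cdots\tau(c_{i-1}),$$
where $\kappa$ is the scalar free cumulant. Consequently $\Phi_v$ is a sum of at most $C^{\ell+1}$ terms. Each is a coefficient of size at most $C^{\ell+1}$ times a functional
$$c_0\otimes\cdots\otimes c_\ell\ \mapsto\ \delta^j\prod_{A\in\pi^c}\tau\Big(\prod_{i\in A}c_i\Big). \tag{17}$$
Here $j$ is the number of entries $z$, $\pi$ is a noncrossing partition of the entries, and $\pi^c$ is its Kreweras complement. The latter has $\ell+2-|\pi|$ blocks [24, Lectures 9 and 14].

A term vanishes unless the entries replaced by 1 are singletons of $\pi$ and the entries $J$ are not. Hence $|\pi|\le j+(\ell+1-j)/2$.

On $L^2(\mathcal B)^{\otimes i}$, the functional $\tau(c_1\cdots c_i)$ has squared norm $q^{i-1}$. The squared norm of (17) is therefore
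$$\delta^{2j}q^{|\pi|-1}\le q^{(\ell-1)/2}.$$
It follows that $\|\Phi_v\|^2\le C^{\ell+1}q^{(\ell-1)/2}$. Since $\alpha_2\sqrt q=q^{-1/4}$, for large $q$ we obtain
$$\sum_{v\in\mathcal V\setminus\{\emptyset\}}\alpha_v\|\Phi_v\|^2\le\frac C{\sqrt q}\sum_{\ell\ge1}(C\alpha_2\sqrt q)^\ell\le\frac C{\sqrt q}.$$
This proves part 1.

#### A.5.2 A better estimator

Divide the coordinates into $q^2$ nearly equal cells indexed by $(a,b)$. Let $D$ be diagonal, with the $a$th atom of $\sigma_1$ on each cell $(a,b)$. Call the union of the cells with a fixed $b$ a module.

For every sequence with the given law, there are orthogonal matrices $O$ such that
$$\|\Sigma_1-ODO^T\|_m\to0,\qquad\Sigma_2=OAO^T, \tag{18}$$
where $A$ is block diagonal along the modules.

Indeed, the $2q$ atoms of $\sigma_2$ are distinct, so $z=F(\sigma_2)$ for a polynomial $F$. Sort the eigenvectors of $\Sigma_2$ by the value of $F$ at their eigenvalues, and divide them into modules. Since $z$ commutes with $\sigma_1$, the argument of Section A.4.3 shows that $\Sigma_1$ is block diagonal up to $o(1)$. Since $z$ and $\sigma_1$ are independent, the spectral distribution of each block converges to the law of $\sigma_1$. Diagonalizing these blocks gives (18).

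Estimate $\Sigma_1$ by $S_1$, whose risk is at most $4/\alpha_1+o(1)$. Let $\hat O$ minimize $\|S_1-\hat OD\hat O^T\|_m$ over orthogonal matrices, and put $W=\hat O^TO$. Then
$$\|DW-WD\|_m\le2\|S_1-ODO^T\|_m .$$
Let $W'$ be the block diagonal part of $W$ along the eigenspaces of $D$. It is a contraction. The distinct eigenvalues of $D$ are at least $1/q$ apart, so
$$E\|W-W'\|_m^2\le16q^2/\alpha_1+o(1).$$
As $\Sigma_2=\hat OWAW^T\hat O^T$, we obtain
$$E\|\Sigma_2-\hat OW'AW'^T\hat O^T\|_m^2\le C/q+o(1). \tag{19}$$

The possible pairs $(W',A)$ form a set bounded in operator norm, in a space of dimension at most $3m^2/q$ for large $m$. Take a $1/q$-net of this set, and let $\mathcal N$ consist of the corresponding matrices $[\hat OW'AW'^T\hat O^T]$. Then $\log|\mathcal N|\le Cm^2q^{-1}\log q$, and $\mathcal N$ depends on the data only through group 1.

Apply Lemma 4 to group 2, conditionally on group 1. By (19), the risk is at most
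$$\frac Cq+\frac{C\log q}{q\alpha_2}+o(1)\le Cq^{-1/4}\log q+o(1).$$
This proves part 2.

#### A.5.3 No universal estimator

Take $\Sigma_1=D$. Let $\Sigma_2$ be a Haar rotation of a matrix with $\lfloor m/2\rfloor$ eigenvalues equal to 1 and the others equal to 2. Under this prior, group 1 carries no information on $\Sigma_2$. By (9) applied to group 2 alone, the posterior mean is $bI$ plus a matrix of rank at most $n_2$.

For every $b$, at least $\lfloor m/2\rfloor$ singular values of $\Sigma_2-bI$ are at least $1/2$. By the Eckart–Young theorem, the Bayes risk is at least $(\lfloor m/2\rfloor-n_2)/(4m)$. For large $q$, this is at least $1/10-o(1)$.

Hence every estimator has risk at least $1/10-o(1)$ at some pair $(D,A)$. On the orbit of this pair, the representation (18) holds exactly with $A$ known, although $A$ need not be block diagonal. Use the estimator of Section A.5.2 with a net over $W'$ only. Its risk is at most $Cq^{-1/4}\log q+o(1)$, uniformly on the orbit. This orbit is the required invariant class. ∎
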